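# Cost-Independent Weights for Families of Inverse-Optimal Stabilizers: A Peak Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krstić and Bhan turn a nominal stabilizer $u_0$ into a family of inverse-optimal feedback laws, one for each admissible convex control cost $\gamma$. The penalty actually minimized is $r(x)\gamma(|u|)$, and the weight $r$ changes with $\gamma$. We ask when one weight serves the whole family. We work with single-input control-affine plants, finite positive weights, and $C^1$ value functions.

The answer is governed by a *peak principle*: if the plant is driven by any input and then handed back to $u_0$, then $|u_0|$ never exceeds its earlier peak, apart from an allowance for the initial state. A common weight always forces this principle. We deduce that a certain smooth planar plant with a quadratic control Lyapunov function has no continuous nominal law with a common weight, so no universal formula can supply one.

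Conversely, consider loops in a global relative-degree-one normal form with incrementally input-to-state stable internal dynamics. There the peak principle for $u_0$ yields a common weight for $ku_0$, for every $k>1$. For minimal, stable linear loops with positive high-frequency gain, no gain increase is needed and the weight can be taken constant. The exact condition is then that the inverse of the complementary sensitivity function be a Zames–Falb multiplier plus a Popov term.

## 1. Introduction

**Background.** The design in [1] starts from a plant $\dot x=f(x)+g(x)u$, a control Lyapunov function (CLF) $V$, and a nominal law $u_0$, such as one half of Sontag's formula [2]. The designer picks a cost $\gamma$ and computes its *expander* $\kappa$, the inverse of $s\mapsto s-\gamma(s)/\gamma'(s)$. The law $\operatorname{sgn}(u_0)\kappa(|u_0|)$ then minimizes

$$
J=\int_0^\infty\big[q(x)+r(x)\gamma(|u|)\big]\,dt,\qquad r=\frac{|L_gV|}{\gamma'(\kappa(|u_0|))}. \tag{1}
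$$

The weight in (1) depends on $\gamma$. It offsets a change of cost so exactly that all members of the family have the same state cost $q$ and the same optimal value $V$. A designer who replaces $u^2$ by $u^4$ has therefore also changed the relative price of control in different regions of the state space.

**Aim and results.** We ask whether the weight can be held fixed. The feedback laws stay as they are, and $q$ and $V$ may vary freely with $\gamma$, but $r$ must be the same for all costs. We call such an $r$ a *common weight*.

This amounts to infinitely many Hamilton–Jacobi–Bellman (HJB) equations, coupled through one unknown function. We relate their solvability to a property of trajectories that mentions no cost at all: the nominal controller must not overshoot the largest value that it has already requested.

**Related literature.** For a single quadratic cost with constant weight, optimality is characterized by Kalman's return-difference condition [3] and its nonlinear version by Moylan and Anderson [4]. State-dependent weights allow inverse-optimal designs from any CLF [5, 6]. Nonquadratic control costs appear in [7, 8] and, for discrete-time linear plants, in [9]. Expanders were introduced in [10]. Bongard and Lohmann [11] choose the CLF so that a Sontag-type law recovers a constant quadratic weight at the equilibrium. These works treat one cost at a time. We know of no earlier study of a weight shared by a family of costs.

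The linear case meets absolute stability theory. An $L^1$ bound on a convolution kernel characterizes the multipliers that preserve positivity of all odd monotone nonlinearities [12, 13, 14], and Scherer [15] uses convex storage functions for such multipliers. The constant-weight part of our linear theorem is an optimal-control form of that classical fact. Our additions are that no state-dependent weight relaxes the bound, that a single cost can force it, and that a $C^1$ value function is explicit.

Links between maximum principles and positivity against all monotone functions are also known for accretive operators [16]. Our nonlinear construction borrows nested invariant boxes from Lyapunov small-gain theory [17].

**Specific contributions.** Throughout, the input is scalar, weights are finite, and value functions are $C^1$.

- *A necessary condition and an obstruction.* A common weight implies the peak principle (Theorem 1). For some plants with a CLF, no continuous nominal law has a common weight (Theorem 2).
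- *A nonlinear converse.* In a relative-degree-one normal form with incrementally input-to-state stable internal dynamics, the two properties hold for the same loop gains, with at most one exception (Theorem 3). Without incremental stability, a smooth stabilizing virtual control suffices to design a nominal law with a common weight (Proposition 1).
- *An exact linear test.* For minimal, stable linear loops with positive high-frequency gain, both properties are equivalent to one $L^1$ inequality (Theorem 4).

**Organization.** Section 2 sets up the problem. Sections 3, 4 and 5 treat necessity, sufficiency and linear loops. Section 6 contains the longer proofs, and Section 7 gives two examples.

## 2. Expanders and Common Weights

Consider

$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{2}
$$

with $f,g$ locally Lipschitz and $f(0)=0$. A *nominal law* is a continuous function $u_0$ with $u_0(0)=0$. We write $y:=-u_0(x)$ and $\mathbb B_m:=\{|x|\le m\}$. Statements about a closed loop refer to all of its solutions.

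As in [1], a *cost* is a function $\gamma\in C^1[0,\infty)\cap C^2(0,\infty)$ with $\gamma(0)=0$, $\gamma'\in\mathcal K_\infty$, and $\gamma''>0$ on $(0,\infty)$. By [1, Lemma 1], the contractor $\Theta(s)=s-\gamma(s)/\gamma'(s)$ and the expander $\kappa=\Theta^{-1}$ are of class $\mathcal K_\infty$. Set

$$
\phi:=\gamma'\circ\kappa,\qquad \nu:=(\gamma')^{-1}.
$$

We extend $\Theta,\kappa,\phi$ to $\mathbb R$ as odd functions, and put $u_\gamma^*:=\kappa(u_0)$. The identity $\sigma\nu(\sigma)-\gamma(\nu(\sigma))=\int_0^\sigma\nu$ gives

$$
\phi^{-1}(\sigma)=\frac1\sigma\int_0^\sigma\nu(\tau)\,d\tau,\qquad \nu(\phi(s))=\kappa(s)\qquad(\sigma,s>0). \tag{3}
$$

For $\gamma=s^p$, the function $\phi$ is a multiple of $s^{p-1}$. For $\gamma=s^2$ it is $4s$.

**Definition 1.** A *weight* is any function $r:\mathbb R^n\to(0,\infty)$, with no regularity assumed. The law $u_\gamma^*$ is *optimal with weight $r$* if there are a proper, positive definite $V\in C^1$ and a continuous, positive definite $q$ such that, for each $x$,

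$$
\min_{u}\big[L_fV+L_gV\,u+q+r\gamma(|u|)\big]=0,\quad\text{attained at }u=u_\gamma^*(x). \tag{4}
$$

If this holds for every cost, with $V$ and $q$ depending on the cost, then $r$ is a *common weight* for $u_0$.

Equation (4) is the usual certificate of inverse optimality. It implies that $u^*_\gamma$ is globally asymptotically stabilizing and minimizes $J$ among inputs that steer the state to zero.

The first lemma restates the computation behind [1, Theorem 1] as an equivalence.

**Lemma 1.** *The law $u^*_\gamma$ is optimal with weight $r$ if and only if some proper, positive definite $V\in C^1$ satisfies*

$$
L_gV=r\,\phi(y),\qquad L_fV+L_gV\,u_0<0\quad(x\ne0). \tag{5}
$$

*In that case $u_0$ is globally asymptotically stabilizing, and along every trajectory of (2),*

$$
\dot V\le r\,\phi(y)\,(u-u_0). \tag{6}
$$

*Proof.* The bracket in (4) is convex and $C^1$ in $u$. It is stationary at $u_\gamma^*$ exactly when $L_gV=r\phi(y)$. In that case
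$$
L_gV\,u^*_\gamma+r\gamma(|u_\gamma^*|)=L_gV\,\Theta(u_\gamma^*)=L_gV\,u_0 .
$$
So the minimum is zero exactly when $q=-L_fV-L_gV\,u_0$. Finally, $\dot V=-q+L_gV(u-u_0)$. ∎

The second lemma shows that $\phi$ can be very steep at prescribed places.

**Lemma 2.** *Let $1\le\lambda_1<\mu_1<\lambda_2<\mu_2<\cdots$ tend to infinity, and let $M_j>1$. There is a cost for which $\phi$ is linear near zero and $\phi(\mu_j)\ge M_j\phi(\lambda_j)$ for all $j$.*

*Proof.* Pick $\lambda_j'\in(\lambda_j,\mu_j)$. Inductively choose $0<\tau_j<\sigma_j$ with $(1-\tau_j/\sigma_j)\lambda_j'\ge\lambda_j$ and $\tau_{j+1}>M_j\sigma_j+1$. Take a smooth $\nu\in\mathcal K_\infty$, linear near zero, with
$$
\nu'>0,\qquad \nu(\tau_j)=\lambda_j',\qquad \nu(M_j\sigma_j)=\mu_j .
$$
Then $\gamma(s)=\int_0^s\nu^{-1}$ is a cost. By (3), $\phi^{-1}(\sigma_j)\ge\lambda_j$ and $\phi^{-1}(M_j\sigma_j)\le\mu_j$. Hence $\phi(\mu_j)\ge M_j\sigma_j\ge M_j\phi(\lambda_j)$. ∎

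## 3. The Peak Principle and an Obstruction to Universal Formulas

A *released trajectory* is a solution of (2) on $[0,T']$ with an arbitrary bounded measurable input on $[0,T]$, and with $u=u_0(x)$ on $[T,T']$.

**Definition 2.** The law $u_0$ obeys the *peak principle* if there is a nondecreasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$, not necessarily continuous, such that every released trajectory satisfies

$$
\boxed{\;|u_0(x(T'))|\le\max\Big\{\alpha(|x(0)|),\ \max_{0\le t\le T}|u_0(x(t))|\Big\}.\;} \tag{7}
$$

The past peak enters (7) with coefficient exactly one. For a plant started from rest, the principle forbids any overshoot after release.

**Theorem 1 (Necessity of the peak principle).** *If a nominal law for (2) has a common weight, then it obeys the peak principle.*

*Proof.* Applying (5) with $\gamma=s^2$ shows that $r|y|$ is continuous.

Call a released trajectory an *overshoot* if $\max_{[0,T]}|y|<|y(x(T'))|$. Fix an overshoot, and numbers $\lambda<\mu$ strictly between these two values. We claim that there are constants $c,C>0$, independent of the cost, such that

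$$
c\,\phi(\mu)\le V(x(T'))\le V(x(0))+C\sup_{0<s\le\lambda}\frac{\phi(s)}{s}. \tag{8}
$$

The upper bound follows by integrating (6), with $C=1+\int_0^Tr|y|\,|u-u_0|\,dt$.

For the lower bound, start at $x(T')$ and follow the vector field $-\operatorname{sgn}(y(x(T')))\,g$ for a time short enough that $|y|>\mu$ throughout. On this arc $r$ is continuous and positive. By (5), $V$ falls by $\int r\phi(|y|)\,dt\ge\phi(\mu)\int r\,dt$. Since $V\ge0$ at the end of the arc, we may take $c=\int r\,dt$.

Let $\alpha(s)$ be the supremum of $|y(x(T'))|$ over all overshoots with $|x(0)|\le s$, with $\sup\emptyset=0$. This function is nondecreasing and satisfies (7). It remains to show that $\alpha(0)=0$ and that $\alpha$ is finite.

If an overshoot starts at the origin, then (8) with $\gamma=s^p$, $p\ge2$, gives $c\mu^{p-1}\le C\lambda^{p-2}$. This fails for large $p$, so $\alpha(0)=0$.

Suppose that $\alpha(s)=\infty$. Then there are overshoots starting in $\mathbb B_s$ whose numbers $\lambda_j,\mu_j$ are as in Lemma 2. Let $c_j,C_j$ be their constants in (8), and take the cost of Lemma 2 with $M_j=1+j(1+C_j)/c_j$. Since $\phi$ is linear near zero and $\lambda_j\ge1$, the supremum in (8) is at most $C'\phi(\lambda_j)$, with $C'$ independent of $j$. Therefore
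$$
j(1+C_j)\le\frac{\max_{\mathbb B_s}V}{\phi(1)}+C'C_j\qquad\text{for all }j,
$$
which is impossible. ∎

For some plants, no choice of CLF or of nominal formula removes the dependence of the weight on the cost.

**Theorem 2 (No universal formula has a common weight).** *Let $b:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ near the origin, and zero exactly on the ray $\{x_1\ge1,\ x_2=0\}$. The plant*

$$
\dot x_1=x_1+x_2,\qquad \dot x_2=-4x_1+b(x)u \tag{9}
$$

*has a quadratic CLF with the small-control property. No nominal law for it has a common weight.*

*Proof.* For $V=2x_1^2+(2x_1+x_2)^2$ we have
$$
L_fV=-4x_1^2+4x_2(2x_1+x_2),\qquad L_gV=2b(x)(2x_1+x_2).
$$
Thus $L_fV=-4x_1^2<0$ wherever $L_gV=0$ and $x\neq0$. Near the origin, $u=-2x_1-3x_2$ gives $\dot V=-4x_1^2-2(2x_1+x_2)^2$. This proves the first assertion.

Suppose that $u_0$ has a common weight. Since $g=0$ on the ray, (5) forces $u_0=0$ there.

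Fix $Z>1$. For small $\varepsilon\in(0,1]$, continuity gives $|u_0|\le1$ on the segment $[1,Z]\times\{\varepsilon\}$. The input $u=4x_1/b(x)$ is bounded on this segment and moves the state along it from $(1,\varepsilon)$ to $(Z,\varepsilon)$. Release the trajectory there. By Lemma 1 it converges to the origin. By Theorem 1 it does so with $|u|\le\bar u:=\max\{1,\alpha(2)\}$, a bound independent of $Z$.

The drift matrix $A$ of (9) has characteristic polynomial $s^2-s+4$. Hence $A^\top P+PA=I$ for some $P>0$, and after release
$$
\tfrac{d}{dt}\,x^\top Px\ge|x|^2-2\|P\|\,\bar u\,|x| .
$$
For large $Z$ this rules out convergence. ∎

**Infinite weights.** The half-Sontag family of [1] fits Definition 1 whenever its nominal law is continuous. That law vanishes only where $L_gV=0$, and there the value of $r$ is immaterial.

A minimum-norm law can instead have a dead zone on which (1) gives $r=+\infty$, which forbids control altogether. If such weights are allowed, the proof of Theorem 1 still gives (7) for trajectories that use $u=0$ wherever $r=+\infty$. Theorem 2 is a statement about finite weights only.

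## 4. Construction of Common Weights

Let $n\ge2$ and $x=(z,w)\in\mathbb R^{n-1}\times\mathbb R$, and consider

$$
\dot z=F(z,w),\qquad \dot w=G(z,w)+b(z,w)u. \tag{10}
$$

Here $F,G,b$ are locally Lipschitz, $b>0$, and $F,G$ vanish at the origin.

The $z$-subsystem is *incrementally input-to-state stable* [18] if its solutions exist for all $t\geq 0$ under bounded inputs and, for some $\beta\in\mathcal{KL}$ and $\varrho\in\mathcal K_\infty$, any two of them satisfy

$$
|z_1(t)-z_2(t)|\le\beta(|z_1(0)-z_2(0)|,t)+\varrho(\|w_1-w_2\|_\infty). \tag{11}
$$

**Theorem 3 (Sufficiency of the peak principle).** *Consider (10) under (11). Let $u_0=-N(w)$, where $N$ is an odd increasing homeomorphism of $\mathbb R$. If $u_0$ obeys the peak principle, then for every $k>1$ the law $ku_0$ has a common weight that is continuous away from the origin.*

Theorems 1 and 3 apply to every positive multiple of $u_0$. So the gains that admit a common weight and the gains that obey the peak principle form two sets that are either both empty or half-lines with the same endpoint.

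If the nominal law may be redesigned, (11) is not needed.

**Proposition 1 (Backstepping redesign).** *Consider (10). Suppose that $\dot z=F(z,\psi(z))$ is globally asymptotically stable for some smooth $\psi$ with $\psi(0)=0$. Then some nominal law has a common weight that is continuous away from the origin.*

This covers smooth strict-feedback plants with nonvanishing control coefficients. It would also cover (9) if $b$ were positive everywhere.

## 5. Linear Loops and Zames–Falb Multipliers

Let $\dot x=Ax+Bu$ and $u_0=-Kx$, with $n\ge2$. Integrating the first relation in (5) along the ray spanned by $B$ shows that $KB>0$ is necessary for optimality with any weight. Under this condition, the inverse of the complementary sensitivity function is

$$
M(s):=\frac1{K(sI-A+BK)^{-1}B}=as+c-\hat h(s),\qquad a=\frac1{KB}, \tag{12}
$$

where $\hat h$ is strictly proper, with impulse response $h$.

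Use the coordinates $y=Kx$ and $z=Zx$, where $Z$ has $n-1$ independent rows and $ZB=0$. The plant becomes

$$
\dot z=A_0z+B_0y,\qquad a\dot y=-cy+C_0z+(u-u_0),\qquad h(t)=C_0e^{A_0t}B_0. \tag{13}
$$

**Theorem 4 (Exact test for linear loops).** *Let $(A,B,K)$ be minimal, $A-BK$ Hurwitz, and $KB>0$. The following are equivalent.*

1. *The law $u_0$ has a common weight.*
2. *The law $u_0$ obeys the peak principle.*
3. $\displaystyle\int_0^\infty|h(t)|\,dt\le c$.
4. *The constant $r\equiv1$ is a common weight.*
5. *For at least one cost with $\sup_{s>0}\kappa(s)/s=\infty$, the law $u_\gamma^*$ is optimal with weight $r\equiv1$.*

*When they hold, a value function for the running cost $q+\gamma(|u|)$ is*

$$
\boxed{\;V=a\Phi(y)+\max_{p\in\mathbb R^{n-1}}\Big[p^\top z-\int_0^\infty\omega(t)\,\Phi^*\Big(\frac{p^\top e^{A_0t}B_0}{\omega(t)}\Big)dt\Big],\;} \tag{14}
$$

*where $\Phi(s)=\int_0^s\phi$, $\Phi^*(\sigma)=\int_0^\sigma\phi^{-1}$, $\omega(t)=\int_t^\infty|h|$, and $q$ is given by (19) below.*

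Statement 3 says that $M$ is a Zames–Falb multiplier for odd nonlinearities, plus the Popov term $as$. For comparison, Kalman's condition for the quadratic member $2u_0$ asks only that $\operatorname{Re}\hat h\le c$ on the imaginary axis.

Statement 5 applies to the cost in [1, Example 1], whose expander grows like $s\ln s$. That one controller is optimal with unit weight exactly when the entire family is.

## 6. Proofs of Theorem 3, Proposition 1 and Theorem 4

### 6.1. Two lemmas on the normal form

For (10) with $u=-N(w)$, the derivative of $|w|$ at $w\ne0$ is
$$
D_N(z,w):=\operatorname{sgn}(w)G(z,w)-b(z,w)N(|w|).
$$
Let $\mathcal R^m_\lambda$ be the closure of the set reachable by $\dot z=F(z,w)$ from $\{|z|\le m\}$, at times $t\ge0$, with measurable inputs $|w|\le\lambda$.

**Lemma 3.** *Suppose that $-N(w)$ obeys the peak principle, and set $\ell_m:=\max\{m,N^{-1}(\alpha(m))\}$. Then $D_N(z,\pm\lambda)\le0$ for all $\lambda>\ell_m$ and $z\in\mathcal R_\lambda^m$.*

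*Proof.* Suppose that $D_N(z,\bar w)>0$ with $|\bar w|=\lambda$. Any input bounded by $\lambda$ on $[0,T]$ is an $L^1$ limit of smooth inputs with the same bound and with $w(0)=0$, $w(T)=\bar w$. By continuous dependence, one such smooth input steers some $z(0)$ with $|z(0)|\le m$ to a point $z'$ with $D_N(z',\bar w)>0$.

Since $b>0$, this motion is a trajectory of (10) starting in $\mathbb B_m$. On release, $|u_0|$ rises above its past peak $N(\lambda)$, which exceeds $\alpha(m)$. This contradicts (7). ∎

A *trap* for $-N(w)$ consists of an interval $I=(\lambda_-,\lambda_+)$, with $0<\lambda_-<\lambda_+<\infty$, and a compactly supported $C^1$ function $\eta:\mathbb R^{n-1}\to[0,1]$, with $\eta(0)=1$, such that

- (T1) $\nabla\eta(z)\cdot F(z,w)\ge0$ whenever $|w|\le\lambda_+$;
- (T2) $D_N(z,w)<0$ whenever $\eta(z)>0$ and $|w|\in I$.

The trap is *active* at $(z,w)$ if either $\eta(z)>0$ and $|w|\in I$, or $\nabla\eta\cdot F>0$ and $|w|<\lambda_+$. It *encloses* $\mathbb B_m$ if $\lambda_-\ge m$ and $\eta=1$ on $\{|z|\le m\}$.

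**Lemma 4.** *Suppose that each $x\ne0$ is assigned a trap active at $x$, in such a way that*

- *$\lambda_+$ is bounded over $0<|x|\le1$;*
- *for each $m$, the trap encloses $\mathbb B_m$ whenever $|x|$ is large enough.*

*Then $-N(w)$ has a common weight that is continuous away from the origin.*

*Proof.* Given a cost, put $\varphi:=\phi\circ N$, so that $\phi(y)=\varphi(w)$. Write $D=D_N$, and let dots denote derivatives along the nominal loop. All choices below are independent of $\varphi$.

*Step 1: one trap.* Choose a continuous $\chi\ge0$ that is positive exactly on $I$ and has integral one. Define
$$
P:=\int_0^\infty\chi\varphi-\eta(z)\int_{|w|}^\infty\chi\varphi,\qquad
e:=(\nabla\eta\cdot F)\int_{|w|}^\infty\chi-\eta(z)\chi(|w|)D .
$$
Then $P\in C^1$, $P\ge0$, $P(0)=0$, and
$$
\partial_wP=\eta(z)\chi(|w|)\varphi(w),\qquad
\dot P=-(\nabla\eta\cdot F)\int_{|w|}^\infty\chi\varphi+\eta(z)\chi(|w|)\varphi(|w|)D .
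$$
By (T1) and (T2), $e$ is continuous, nonnegative, and positive exactly where the trap is active. Since $\varphi$ is increasing,

$$
\dot P\le-\varphi(|w|)\,e,\qquad\text{and }\dot P<0\text{ wherever }e>0. \tag{15}
$$

The functions $P$, $e$ and $\eta\chi$ vanish on any enclosed ball.

*Step 2: summation.* Cover each annulus $\{j\le|x|\le j+1\}$, $j\ge1$, by the active sets of finitely many traps assigned to its points. Give these traps coefficients $c_i\ge1$ so large that $\sum c_ie_i\ge|D|+|F|$ on that annulus. Each ball is enclosed by all but finitely many of these *outer* traps, so their sums are locally finite.

Cover $\{0<|x|\le1\}$ by the active sets of countably many traps assigned to its points. Give them coefficients $c_i>0$ with
$$
\sum c_i\big(1+\|\nabla\eta_i\|_\infty+\|\chi_i\|_\infty\big)<\infty .
$$
Their $\lambda_+$ are bounded, so the corresponding sum of the $c_iP_i$ converges in $C^1$ for every $\varphi$.

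Let $\bar P=\sum c_iP_i$ and $\bar e=\sum c_ie_i$, summed over both families. The function $\bar e$ is continuous and positive for $x\ne0$, and (15) holds for $\bar P,\bar e$. Moreover $\bar P$ is proper, because infinitely many outer terms each satisfy $c_iP_i\ge\varphi(1)$ outside a compact set.

*Step 3: making the weight positive.* For $j\ge1$, take a smooth $\theta_j:\mathbb R^n\to[0,1]$ that vanishes on $\mathbb B_{1/(2j)}$ and equals $1$ outside $\mathbb B_{1/j}$. Put
$$
Q_j:=\int_0^w\theta_j(z,s)\varphi(s)\,ds\ge0,\qquad C_j:=1+\|\nabla\theta_j\|_\infty .
$$
Then $\dot Q_j=0$ on $\mathbb B_{1/(2j)}$, and $|\dot Q_j|\le C_j\varphi(|w|)(|D|+|F|)$ everywhere.

By Step 2, $(|D|+|F|)/\bar e$ is bounded outside $\mathbb B_{1/(2j)}$. We can therefore choose $0<d_j\le2^{-j}/C_j$, independently of $\varphi$, such that $d_j|\dot Q_j|\le2^{-j-1}\varphi(|w|)\bar e$.

The function $V:=\bar P+\sum d_jQ_j$ is $C^1$, proper and nonnegative, with $V(0)=0$. By (15), $\dot V\le\frac12\dot{\bar P}<0$ for $x\ne0$. In particular $V$ has no other zero, since its gradient would vanish there. Finally, $L_gV=r\varphi(w)$ with
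$$
r:=b\Big(\sum_ic_i\eta_i(z)\chi_i(|w|)+\sum_jd_j\theta_j\Big)\quad(x\ne0),\qquad r(0):=1 .
$$
This weight is positive, continuous for $x\ne0$, and independent of the cost. Lemma 1 applies. ∎

### 6.2. Proof of Theorem 3

We construct traps for $-kN(w)$. Write $D=D_{kN}$. Since $k>1$, Lemma 3 gives

$$
D(z,\pm\lambda)<0\qquad\text{for }\lambda>\ell_m,\ z\in\mathcal R^m_\lambda. \tag{16}
$$

Call a set *$\lambda$-invariant* if it is forward invariant for $\dot z=F(z,w)$ under all inputs $|w|\le\lambda$. The sets $\mathcal R_\lambda^m$ are $\lambda$-invariant and increase with both indices. By (11) they are compact, and $\mathcal R_0^0=\{0\}$. Clipping inputs and using (11) shows that the Hausdorff distance between $\mathcal R^m_\lambda$ and $\mathcal R^m_{\lambda'}$ is at most $\varrho(|\lambda-\lambda'|)$.

*Step 1: traps from invariant sets.* Let $E$ be nonempty, compact and $\lambda$-invariant. Compare any solution with the one that starts at a nearest point of $E$ and has the same input $|w|\le\lambda$. By (11),
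$$
\operatorname{dist}(z(t),E)\le\beta(\operatorname{dist}(z(0),E),t).
$$
Under this estimate, the converse Lyapunov theorem of [19] provides a smooth, proper $L_E\ge0$ that vanishes exactly on $E$ and satisfies $\nabla L_E\cdot F<0$ for $z\notin E$, $|w|\le\lambda$.

Now let $I=(\lambda_-,\lambda_+)$, and let $0\in E\subset E'$ be compact $\lambda_+$-invariant sets such that

$$
D<0\quad\text{on }E'\times\{\lambda_-\le|w|\le\lambda_+\}. \tag{17}
$$

By compactness, (17) persists with $E'$ replaced by $\{L_{E'}\le\delta\}$ for some $\delta>0$. Take a smooth nonincreasing $\vartheta$ that equals $1$ near zero and $0$ on $[\delta,\infty)$, and set
$$
\eta:=\exp(-L_E)\,\vartheta(L_{E'}).
$$
This defines a trap with $\eta=1$ on $E$. It is active if $z\in E'$ and $|w|\in I$. It is also active if $z\in E'\setminus E$ and $|w|<\lambda_+$.

*Step 2: a trap for each point.* For integers $m\ge0$, let $\mathcal C_m:=\mathcal R^m_{\ell_m}\times[-\ell_m,\ell_m]$. These sets are compact, with $\mathcal C_m\supset\mathbb B_m$ and $\mathcal C_0=\{0\}$.

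Given $x=(z,w)\ne0$, let $m$ be the largest index with $x\notin\mathcal C_m$, and put
$$
\lambda_0:=\max\{|w|,\ell_m\},\qquad m':=\lceil|x|\rceil>m,\qquad \Lambda:=\ell_{m'}+1>\lambda_0 .
$$
There are three cases.

1. If $z\in\mathcal R^m_{\lambda_0}$, then $\lambda_0=|w|>\ell_m$, since $x\notin\mathcal C_m$. Take $I=(|w|-\varepsilon,|w|+\varepsilon)$ and $E=E'=\mathcal R^m_{|w|+\varepsilon}$.
2. If $z\notin\mathcal R^m_\Lambda$, take $I=(\Lambda-\varepsilon,\Lambda)$, $E=\mathcal R_\Lambda^m$ and $E'=\mathcal R_\Lambda^{m'}$.
3. Otherwise, Hausdorff continuity gives a least $\lambda\in(\lambda_0,\Lambda]$ with $z\in\mathcal R_\lambda^m$. Take $I=(\lambda-2\varepsilon,\lambda-\varepsilon)$, $E=\mathcal R^m_{\lambda-\varepsilon}$ and $E'=\mathcal R_\lambda^m$.

In each case, (16), compactness and Hausdorff continuity give (17) for small $\varepsilon>0$. For small $\varepsilon$, the resulting trap is also active at $x$, encloses $\mathbb B_m$, and has $\lambda_+\le\Lambda$.

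For $0<|x|\le1$ we have $\Lambda=\ell_1+1$. As $|x|\to\infty$ we have $m\to\infty$. Lemma 4 completes the proof. ∎

### 6.3. Proof of Proposition 1

We first rescale the virtual input, as in [20]. Let $L$ be a smooth, proper, strict Lyapunov function for $\dot z=F(z,\psi(z))$ [19]. There is a continuous $\delta:(0,\infty)\to(0,\infty)$ such that $\nabla L\cdot F(z,\psi(z)+v)<0$ for $z\ne0$ and $|v|\le\delta(L(z))$.

Choose $\sigma\in\mathcal K_\infty$ with $\sigma\le\delta$ on $(0,1]$, and put $U:=\sigma\circ L$. Choose a smooth $\rho(z)>0$ with $\rho U\le\delta(L)$ for $z\ne0$. Replacing $w$ by $(w-\psi(z))/\rho(z)$ preserves the form (10). In the new coordinates,
$$
\nabla L\cdot F(z,w)<0\qquad\text{for }z\ne0,\ |w|\le U(z).
$$
Since $G(0,0)=0$, some $N\in\mathcal K_\infty$, extended as an odd function, satisfies
$$
N(s)>\max\{|G|/b:\ |w|\le s,\ U(z)\le4s\}\qquad(s>0).
$$

For $\lambda>0$, take $I=(\lambda,2\lambda)$. Let $\eta$ be a $C^1$ function of $L$ that equals $1$ where $U\le2\lambda$, equals $0$ where $U\ge4\lambda$, and has negative derivative in between. The last two displays give (T1) and (T2).

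Assign to $x\neq0$ the trap with $\lambda=\frac23\max\{|w|,U(z)/2\}$. It is active at $x$, and both conditions of Lemma 4 hold. ∎

### 6.4. Proof of Theorem 4

The implications $4\Rightarrow1$ and $4\Rightarrow5$ are immediate, and $1\Rightarrow2$ is Theorem 1.

**Proof of $2\Rightarrow3$.** Apply Lemma 3 to (13), with $N=\mathrm{Id}$, $m=0$ and $\lambda=1$. It gives $C_0z\le c$ on $\mathcal R_1^0$. The input $y(t)=\operatorname{sgn}h(T-t)$ then yields $\int_0^T|h|\le c$ for every $T$.

**Proof of $3\Rightarrow4$.** By the Hautus test, $(A_0,B_0,C_0)$ is minimal. Since $h\in L^1$, the matrix $A_0$ is Hurwitz.

By observability, $\|z\|_o:=\int_0^\infty|C_0e^{A_0s}z|\,ds$ is a norm, and $\omega(t)=\|e^{A_0t}B_0\|_o$. Thus $\omega$ is positive, $C^1$ and integrable, and $e^{A_0t}B_0/\omega(t)$ is bounded. The integral in (14) therefore defines a finite $C^1$ function $\Sigma(p)$.

By controllability, $\Sigma$ is strictly convex. It is superlinear by Jensen's inequality, since $\int_0^\infty|p^\top e^{A_0t}B_0|\,dt$ is a norm of $p$. Its conjugate $S$ is then $C^1$, strictly convex and superlinear, with $\nabla S=(\nabla\Sigma)^{-1}$ [21, Section 26]. Also $S(0)=0$ and $\nabla S(0)=0$. Hence $V=a\Phi(y)+S(z)$ is proper and positive definite, and $L_gV=\phi(y)$.

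To compute $q$, fix $z$ and set
$$
p=\nabla S(z),\qquad \pi(t)=\frac{p^\top e^{A_0t}B_0}{\omega(t)},\qquad \xi(t)=\phi^{-1}(\pi(t)).
$$
Then $z=\nabla\Sigma(p)=\int_0^\infty e^{A_0t}B_0\,\xi(t)\,dt$. In particular $C_0z=\int_0^\infty h\xi$. Using $\omega'=-|h|$, integration by parts, and $\pi\xi=\Phi(\xi)+\Phi^*(\pi)$, we also get

$$
\begin{aligned}
p^\top A_0z=\int_0^\infty(\omega\pi)'\xi\,dt
&=\int_0^\infty\Big[-|h|\pi\xi+\omega\,\tfrac{d}{dt}\Phi^*(\pi)\Big]dt\\
&=-\|h\|_1\Phi^*(\pi(0))-\int_0^\infty|h|\,\Phi(\xi)\,dt .
\end{aligned}\tag{18}
$$

Let $Y(s,\sigma):=\Phi(s)+\Phi^*(\sigma)-s\sigma$. By Young's inequality $Y\ge0$, with equality only if $\sigma=\phi(s)$. Along the nominal loop,
$$
q=-\dot V=cy\phi(y)-\phi(y)C_0z-p^\top A_0z-p^\top B_0\,y .
$$
Substituting (18), $p^\top B_0=\|h\|_1\pi(0)$ and $y\phi(y)=\Phi(y)+\Phi^*(\phi(y))$ gives

$$
q=(c-\|h\|_1)\,y\phi(y)+\|h\|_1Y(y,\pi(0))+\int_0^\infty|h|\;Y\big(\xi\operatorname{sgn}h,\ \phi(y)\big)\,dt\ \ge0. \tag{19}
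$$

Suppose that $q=0$. Then $\xi(0)=y$, and $\xi=y\operatorname{sgn}h$ away from the isolated zeros of $h$. If $y\ne0$, continuity of $\xi$ forces $h\ge0$, and the first term of (19) forces $c=\|h\|_1$. Then $M(0)=0$, which is impossible because $A-BK$ is Hurwitz. So $y=0$, hence $\xi\equiv0$ and $z=0$. Thus $q$ is positive definite, and Lemma 1 applies with $r\equiv1$.

**Proof of $5\Rightarrow3$.** Any $y\in C_c^1(0,T)$ is produced from rest by the input $u-u_0=a\dot y+cy-h*y$. Integrate (6), and use $V\ge0$ and $\int_0^T\phi(y)\dot y\,dt=0$. This gives

$$
\int_0^T\phi(y)\,(cy-h*y)\,dt\ge0. \tag{20}
$$

By dominated convergence, (20) holds for all bounded measurable $y$.

For $0<s\le s'$, (3) gives $s'\phi(s')\ge\int_{\phi(s)}^{\phi(s')}\nu\ge\kappa(s)\big(\phi(s')-\phi(s)\big)$. Hence
$$
1-\frac{s'}{\kappa(s)}\le\frac{\phi(s)}{\phi(s')}\le1 .
$$
Choose $s_j$ with $\kappa(s_j)/s_j\to\infty$, and put $R_j=\sqrt{s_j\kappa(s_j)}$. The last display shows that $\phi(R_j\theta)/\phi(s_j)\to\operatorname{sgn}\theta$ for each $\theta$. By monotonicity, these ratios are uniformly bounded for bounded $\theta$.

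Apply (20) to $R_jy$, divide by $R_j\phi(s_j)$, and let $j\to\infty$. We obtain
$$
\int_0^T\operatorname{sgn}(y)\,(h*y)\,dt\le c\int_0^T|y|\,dt .
$$
Take $y=1/\varepsilon$ on $[0,\varepsilon]$ and $y=\varepsilon\operatorname{sgn}h$ on $(\varepsilon,T]$. As $\varepsilon\to0$, we have $h*y\to h$ boundedly on $(0,T]$ and $\int_0^T|y|\to1$. Hence $\int_0^T|h|\le c$ for every $T$. ∎

## 7. Worked Examples

**Example 1 (Double integrator).** Let $\dot x_1=x_2$, $\dot x_2=u$, and $u_0=-x_1-2\zeta x_2$, with damping ratio $\zeta>0$. Then $M(s)=1+s^2/(2\zeta s+1)$, so
$$
c=1-\frac1{4\zeta^2},\qquad h(t)=-\frac{e^{-t/(2\zeta)}}{8\zeta^3},\qquad\|h\|_1=\frac1{4\zeta^2}.
$$
By Theorem 4, a common weight exists exactly when $\zeta\ge1/\sqrt2$.

For $\zeta>1/2$, the law $2u_0$ is the linear-quadratic regulator for the running cost $4x_1^2+(16\zeta^2-4)x_2^2+u^2$. Its value function makes every $u_\gamma^*$ optimal, with weight $4y/\phi(y)$ where $y\neq0$. So for $1/2<\zeta<1/\sqrt2$, each member of the family is inverse optimal, but no weight serves them all. △

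**Example 2 (The half-Sontag family).** Let $\dot z=-z+w$ and $\dot w=-z+u$, with CLF $V=(z^2+w^2)/2$. The half-Sontag law is $u_0=-y$, where
$$
y=\frac{w^3}{2\big(z^2+\sqrt{z^4+w^4}\big)} .
$$
On the polygonal path from $(0,0)$ to $(-1,-1)$ to $(-1,1)$, we have $|y|\le\lambda:=(\sqrt2-1)/2$, with $y=\lambda$ at the end. Trajectories from rest follow this path arbitrarily closely: ramp $w$ slowly to $-1$, then quickly to $1$.

At $(-1,1)$, both partial derivatives of $y$ are positive, and the nominal velocity is $(2,1-\lambda)$. The nominal solution from that point therefore reaches a value $y>\lambda$. By continuous dependence, some released trajectory from rest overshoots. By Theorem 1 the half-Sontag family has no common weight here, although the plant is linear and open-loop stable. △

## 8. Conclusions

One finite weight can serve all control costs in an expander family only if the nominal law obeys the peak principle. This excludes a universal formula with such a weight. The principle is also sufficient up to an arbitrarily small gain increase for the nonlinear loops of Theorem 3, and exactly sufficient for the linear loops of Theorem 4.

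Three cases are left open: the threshold gain in Theorem 3, a characterization without incremental stability, and whether weights that are infinite on a dead zone permit a universal construction.
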